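# THE WORST CASE OF K-GREEDY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** On any independence system the ordinary greedy algorithm does worst on 0-1 weights. We determine how far this principle extends to Frieze's K-greedy algorithms.

Suppose that his algorithm GA(K) adds at most $k$ elements in a step and may break ties arbitrarily. For suitable K, its worst ratio over all weights can exceed its worst ratio over 0-1 weights by a factor of order $\sqrt{k}$. No larger order is possible. The extreme factor is asymptotic to $\ln k$ when each step has only one earlier solution to extend, and is $(3k-1)/2k$ for the $k$-greedy algorithm. Every GA(K) meets the rank quotient bound.

For the algorithm with prescribed step lengths we find all pairs of sequences for which Frieze's worst-case formula holds on every system.

Finally, we reduce the exactness of $k$-interchange to connectivity and a condition on $4k$ elements at a time.

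**Key-words:** Independence Systems, Greedy Algorithms, Rank Quotient, Lower Bounds.

## §1. Introduction

Throughout, $(E,F)$ is an independence system on a finite set $E$, with $F\ne\{\emptyset\}$. For $w:E\to\mathbb R$ we wish to find

(1.1) $\quad \mathrm{OPT}=\max(w(A):A\in F)$.

A basis of $S\subseteq E$ is a maximal independent subset of $S$. We write $ur(S)$ and $lr(S)$ for the largest and smallest sizes of a basis. The rank quotient $q$ is the minimum of $lr(S)/ur(S)$ over sets with $ur(S)>0$.

Jenkyns [4] and Korte and Hausmann [6] established two facts about the greedy algorithm.

(P1) Its solution has weight at least $q\cdot\mathrm{OPT}$.

(P2) On each system its worst ratio occurs with 0-1 weights.

Frieze [2] introduced the following generalisation. A *rule* K assigns to each $t\ge1$ a non-empty set $K(t)\subseteq\{0,\dots,t-1\}$.

**Algorithm GA(K)**

(S0) Discard the elements of non-positive weight and put $G_0=\emptyset$.

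(S1) For $t=1,2,\dots$ let $G_t$ be a heaviest independent $t$-set which contains $G_s$ for some $s\in K(t)$. Halt at the first $t$ for which there is no such set.

(S2) Output the heaviest of the sets found. We call its weight ALG.

We say that K has *look-ahead* $k$ if $t-s\le k$ whenever $s\in K(t)$. The rule $M_k(t)=\{\max(0,t-k)\}$ gives the $k$-greedy algorithm, and $M_1$ gives the ordinary one.

Frieze extended (P2) to a simpler algorithm, which keeps a single solution and enlarges it by prescribed amounts. For GA(K) he obtained no worst-case bound, and he left open whether even (P1) holds [2, end of §3]. Related variants were analysed by Hausmann, Korte and Jenkyns [3], and the exactness of a different multi-element method was studied by Kabadi and Punnen [5]. We know of no later worst-case analysis of GA(K).

For a given system let $\mathrm{WORST}(K)$ be the supremum of OPT/ALG over all $w$ with $\mathrm{OPT}>0$ and all ways of breaking ties. Let $W(K)$ be the same quantity for 0-1 weights. The failure of (P2) is measured by

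(1.2) $\quad \Gamma(K)=\sup_{(E,F)}\mathrm{WORST}(K)/W(K)$.

Our main result is the following.

| Rules with look-ahead $k$ | Supremum of $\Gamma(K)$ |
|---|---|
| all rules | $\Theta(\sqrt k)$ |
| rules with every $K(t)$ a singleton | $(1+o(1))\ln k$ |
| the rule $M_k$ | $(3k-1)/2k$ |

The loss of order $\sqrt k$ occurs even with $W(K)\le1+\varepsilon$, for any fixed $\varepsilon>0$. Its rule is specially constructed and has sets $K(t)$ of size of order $\sqrt k$.

In §2 we prove the upper bounds and show that (P1) holds for every rule. In §3 we construct the matching examples.

In §4 we replace the hypothesis of Frieze's extension of (P2) by one which is necessary and sufficient. In §5 we take up his question about interchange algorithms.

## §2. Upper Bounds for GA(K)

**Notation**

Write $W=W(K)$. A *partial run on $S$* of length $n$ is a sequence $G_0,\dots,G_n$ of independent subsets of $S$ such that $|G_t|=t$ and each $G_t$ with $t\geq 1$ contains $G_s$ for some $s\in K(t)$. The initial segments of an ordered independent set form a partial run for every rule.

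Following such indices $s$ back from $t$ gives a *line* $0=s_0<\dots<s_j=t$, with $s_i\in K(s_{i+1})$ and $G_{s_i}\subset G_{s_{i+1}}$.

If $w$ is 1 on $S$ and 0 elsewhere, then all candidates tie, so the algorithm may begin with any partial run on $S$. Hence

(2.1) if $ur(S)>W(t-1)$, every shorter partial run on $S$ can be continued to length $t$.

Now fix $w$, a run $G_0,G_1,\dots$ for $w$, and an optimal set $\{e_1,\dots,e_m\}$ with $w(e_1)\ge\dots\ge w(e_m)>0$. Given $\alpha\ge1$, put $N=\lceil m/\alpha\rceil$. For $1\le t\le N$ let $B_t$ consist of the first $\lfloor\alpha(t-1)\rfloor+1$ of the $e_i$, and let $v_t$ be the least weight in $B_t$. Put $v_t=0$ for $t>N$.

Then $|B_t|>\alpha(t-1)$ and $v_t\le w(e_t)$ for $t\le N$, and the $v_t$ are non-increasing. Moreover

(2.2) $\quad \mathrm{OPT}=\int_0^m w(e_{\lfloor x\rfloor+1})\,dx\le\alpha\sum_t v_t$.

This is the comparison underlying [4] and [6]. It settles (P1) directly.

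**Theorem 2.1**

For every rule, $\mathrm{WORST}(K)\le1/q$.

**Proof**

Take $\alpha=1/q$. If $A$ is independent, $|A|=t-1$ and $t\le N$, then $|A|<q|B_t|\le lr(A\cup B_t)$. So an element of $B_t$ can be added to $A$.

Given $t\le N$ and $s\in K(t)$, enlarge $G_s$ by one element from each of $B_{s+1},\dots,B_t$ in turn. By induction $G_t$ exists and $w(G_t)\ge v_1+\dots+v_t$. Now use (2.2). ∎

For the rest of this section $\alpha=W$ and K has look-ahead $k$. By (2.1), applied to the set of elements of positive weight, our run has length at least $N$.

**Lemma 2.1**

Let $A,B\in F$ with $|B|>W(|A|+k-1)$. If $A$ has an independent superset of size $|A|+k-1$, then $A\cup Y\in F$ for some $k$-set $Y\subseteq B-A$.

**Proof**

Among the $(k-1)$-sets $Z$ disjoint from $A$ with $A\cup Z\in F$, choose one with $|Z-B|$ least. Listing $A$ and then $Z$ gives a partial run on $A\cup Z\cup B$. By (2.1) it can be continued for one more step.

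As the look-ahead is $k$, the new set has the form $A\cup Y$, where $Y\subseteq (Z\cup B)-A$ and $|Y|=k$. If $Y$ had an element outside $B$, deleting that element would give a better choice of $Z$. ∎

The next lemma deals with all but the first $k-1$ terms of (2.2).

**Lemma 2.2**

$\mathrm{ALG}\ge\sum_{t\ge k}v_t$.

**Proof**

Let $s<s'$ be consecutive terms of a line ending at $N$. We claim that

$$w(G_{s'})-w(G_s)\ \ge\ (s'-s)v_{s+k}\ \ge\ v_{s+k}+\dots+v_{s'+k-1}.$$

This is trivial if $s+k>N$. Otherwise $G_s$ can be extended by $k-1$ elements inside $G_N$, so Lemma 2.1 applies to $G_s$ and $B_{s+k}$. Adding $s'-s\le k$ elements of the resulting set $Y$ to $G_s$ gives a candidate for $G_{s'}$, which proves the claim. Now sum along the line. ∎

The first $k-1$ terms are where the classes of rules differ.

**Lemma 2.3**

(a) If $h\geq1$ is an integer and $t\ge h(h+1)/2$, then $\mathrm{ALG}\ge hv_t$.

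(b) If $t\le N$ and $K(t)=\{s\}$, then $w(G_t)\ge w(G_s)+(t-s)v_t$.

**Proof**

(a) We may assume $t\le N$. Let $U=G_0\cup\dots\cup G_{h-1}$, so that $|U|\le h(h-1)/2$. By (2.1) we can continue $G_0,\dots,G_{h-1}$ to a partial run of length $t$ on $U\cup B_t$. Its last set $I$ has at least $h$ elements outside $U$, each of weight at least $v_t$.

Take a line of this auxiliary run ending at $t$, and let $s_j$ be its first term which is at least $h$. For $i<j$ the two runs agree at index $s_i$, and $G_{s_i}\subseteq I\cap U$. Thus every $s_{i+1}$-set between $G_{s_i}$ and $I$ is a candidate at step $s_{i+1}$ of the actual run. In the actual run, therefore,

$$w(G_{s_{i+1}})\ge w(G_{s_i})+\min(h,\,s_{i+1}-s_i)\,v_t .$$

Summing over $i<j$ gives $w(G_{s_j})\ge hv_t$.

(b) We adapt the proof of [2, Theorem 2.2]. Build a partial run on $G_s\cup B_t$, using the actual sets along a line ending at $s$ and any permissible set at each other index. By (2.1) this can be carried on to length $t$. The last set consists of $G_s$ and $t-s$ elements of $B_t$, and it is a candidate for $G_t$. ∎

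**Theorem 2.2**

Let K have look-ahead $k$.

(a) $\Gamma(K)\le1+\sqrt{8(k-1)}$.

(b) If every $K(t)$ is a singleton, then $\Gamma(K)\le1+\sum_{t=1}^{k-1}1/t$.

(c) If $0\in K(t)$ for all $t<k$, then $\Gamma(K)\le2$.

(d) $\Gamma(M_k)\le(3k-1)/2k$.

**Proof**

By (2.2) we must bound $\sum_t v_t/\mathrm{ALG}$. In (a)–(c) the terms with $t\ge k$ contribute at most 1, by Lemma 2.2.

(a) Given $t$, let $h$ be largest with $h(h+1)/2\le t$. Then $t\le h(h+3)/2\le2h^2$, so Lemma 2.3(a) gives $v_t\le\sqrt{2/t}\,\mathrm{ALG}$. Finally $\sum_{t<k}t^{-1/2}\le2\sqrt{k-1}$.

(b) Lemma 2.3(b) and induction give $w(G_t)\ge tv_t$ for $t\le N$.

(c) For $n=\min(k-1,N)$ we have $w(G_n)\ge w(e_1)+\dots+w(e_n)\ge\sum_{t<k}v_t$.

(d) Let $1\le i\le k$. As in (c), $w(G_{\min(i,N)})\ge v_1+\dots+v_i$. Lemma 2.3(b) then gives

$$\mathrm{ALG}\ge v_1+\dots+v_i+k(v_{i+k}+v_{i+2k}+\cdots).$$

Add these inequalities with multiplier 2 for $i<k$ and multiplier $k+1$ for $i=k$. For $t>k$ the coefficient of $v_t$ is at least $2k$. For $t\le k$ it is $3k+1-2t$, and these $k$ numbers decrease and have mean $2k$. Since the $v_t$ are non-increasing, Chebyshev's sum inequality yields $(3k-1)\mathrm{ALG}\ge2k\sum_tv_t$. ∎

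Part (c) covers the rule $K(t)=\{\max(0,t-k),\dots,t-1\}$. Frieze doubted that this rule is exact for any interesting new problem, and Lemma 2.1 supports him.

**Corollary 2.1**

Suppose that K has look-ahead $k$, that $W(K)=1$ and that $ur(E)\ge k-1$. Then the independent sets which can be extended by $k-1$ elements form a matroid.

**Proof**

The family is non-empty and closed under taking subsets. Let $A,B$ belong to it with $|A|<|B|$, and extend $B$ by $k-1$ elements to $B'$. By Lemma 2.1, $A$ can be extended by $k$ elements of $B'$. One of them, $e$ say, lies in $B$, and $A\cup\{e\}$ belongs to the family. ∎

## §3. Lower Bounds for GA(K)

The square root in Theorem 2.2 arises because $h$ small solutions can together hold about $h^2/2$ elements. Our main example exploits this. To halt the algorithm far short of the optimum on 0-1 weights, one would have to lead it into $2h$ different traps. But these traps contain so many elements that one of them could then grow to full size. With general weights those elements can be made almost worthless.

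**Theorem 3.1**

Let $\ell\ge1$ and $k\ge28\ell$ be integers. There are a rule K with look-ahead $k$, an independence system and positive weights $w$ such that

(a) $W(K)\le1+1/\ell$;

(b) every run of GA(K) on $w$ has $\mathrm{OPT}/\mathrm{ALG}\ge\sqrt k/(35\ell)$.

In particular, taking $\ell=1$ gives $\Gamma(K)\ge\sqrt k/70$.

**Proof**

Let $h$ be the largest integer with $h(h+3\ell)\le k$. Then $h\ge4$ and

(3.1) $\quad k<(h+1)(h+1+3\ell)\le(h+3\ell)^2$.

Put $c=3\ell h$ and $r=c+h^2$, so that $c+4h\le r\le k$.

*The system.* Let $E$ be the disjoint union of sets $P_1,\dots,P_h$, $C$, $A$, $Z_1,\dots,Z_{h-1}$ and $O$, where

$$|P_i|=i,\qquad |C|=c,\qquad |A|=c+2h,\qquad |Z_i|=h,\qquad |O|=r .$$

Put $Z_h=Z_1\cup\dots\cup Z_{h-1}$. Call a set *free* if

- it meets at most one of the $P_i$,
- it contains none of the sets $P_i\cup C$, and
- it has at most $c+h$ elements in $A\cup C$.

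A set is independent if it has at most $r$ elements and is free, or equals some $P_i\cup C$, or lies in some $P_i\cup A\cup Z_i$, where $1\le i\le h$. Subsets of free sets are free, and so are proper subsets of $P_i\cup C$. Hence this is an independence system.

A *trap* is an independent set which is not free. There are two kinds:

(3.2a) the set $P_i\cup C$, which is the only trap of size $c+i$;

(3.2b) independent subsets of some $P_i\cup A\cup Z_i$ having more than $c+h$ elements in $A$.

*The rule.* Let $Q=\{c+i,\ c+3h+i:1\le i\le h\}$ and define

$$K(t)=\begin{cases}\{i\}& t=c+i\text{ or }t=c+3h+i,\quad 1\le i\le h,\\ \{0\}& t\le c+4h,\ t\notin Q,\\ Q& c+4h<t\le r,\\ \{t-1\}&t>r.\end{cases}$$

Since $r\le k$, this rule has look-ahead $k$.

(a) Fix $S$ and put

$$f=|S\cap(Z_h\cup O)|+\min(c+h,\ |S\cap(A\cup C)|).$$

An independent set has at most $h$ elements in $\bigcup P_i$ and at most $c+2h$ in $A\cup C$. Hence $ur(S)\le f+2h$.

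Every free $I\subseteq S$ lies in a free subset of $S$ with at least $f-1$ elements. To obtain one, add all of $S\cap(Z_h\cup O)$ and as much of $S\cap(A\cup C)$ as the limit $c+h$ allows, withholding one element of $C-I$ if there is one.

Suppose that a run with unit weights on $S$ halts at a step $t\le ur(S)-2h-1$. Then $t\le\min(r,f-1)$, so any free $G_s$ with $s\in K(t)$ could be extended to size $t$. All these $G_s$ must therefore be traps. Traps have more than $c\geq h$ elements, so $K(t)=Q$.

By (3.2), $G_{c+i}=P_i\cup C$, and $G_{c+3h+i}$ lies in some $P_j\cup A\cup Z_j$. Both sets contain the non-empty set $G_i$, which forces $j=i$. For $i<h$, comparing sizes gives

$$G_{c+3h+i}=P_i\cup A\cup Z_i .$$

It follows that $Z_h\subseteq S$. Now $G_{c+4h}\cup Z_h$ lies in both $S$ and $P_h\cup A\cup Z_h$, and it has more than $c+h+h(h-1)=r$ elements. So $G_{c+4h}$ can be extended to size $t$, a contradiction.

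Thus every run on $S$ has length $n\ge ur(S)-2h-1$. If $n<c$, then $K(n+1)=\{0\}$ and so $n=ur(S)$. Therefore

$$W(K)\le1+(2h+1)/c\le1+1/\ell .$$

(b) Put $\gamma=3+1/c$ and assign the following weights, all at most 5.

| Elements of | $P_i$ | $C$ | $A$ | $O$ | $Z_h$ |
|---|---|---|---|---|---|
| Weight | $\gamma+1/\sqrt i$ | $\gamma$ | $3$ | $1$ | $1/r$ |

Let $1\le i\le h$. An independent $i$-set which meets $P_j$ weighs at most $i\gamma+\min(i,j)/\sqrt j$, and one which meets no $P_j$ weighs at most $i\gamma$. So $P_i$ is the unique heaviest independent $i$-set, and $G_i=P_i$. No element of another $P_j$ can be added to it, so $G_{c+i}=P_i\cup C$.

At step $c+3h+i$ a free candidate weighs at most $w(P_i)+3(c+h)+1+2h$. The candidate consisting of $P_i\cup A$ and $h$ elements of $Z_i$ weighs more than $w(P_i)+3(c+2h)$, which is larger. So $G_s$ is a trap for every $s\in Q$.

Each $G_t$ with $t>c+4h$ contains one of these traps, and is therefore of kind (3.2b). Its weight is at most $5h+3(c+2h)+1\le5(c+4h)$. The earlier sets obey the same bound because of their size.

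Since $\mathrm{OPT}\ge w(O)=r$, we conclude from (3.1) that

$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\ge\frac{c+h^2}{5(c+4h)}=\frac{h+3\ell}{15\ell+20}\ge\frac{\sqrt k}{35\ell}.\qquad∎$$

**Theorem 3.2**

(a) For $k\ge2$ there is a rule with look-ahead $k$, all of whose sets $K(t)$ are singletons, such that $\Gamma(K)\ge\ln k-\ln\lceil\ln k\rceil-3$.

(b) For $k\geq 1$, $\Gamma(M_k)=(3k-1)/2k$.

**Proof**

In both parts $O_1,O_2,\dots$ are disjoint blocks of $p$ elements.

(a) Let $K(t)=\{1\}$ for $2\le t\le k+1$, and $K(t)=\{t-1\}$ otherwise. Take $p=\lceil\ln k\rceil$, $O=O_1\cup\dots\cup O_k$ and $E=O\cup\{g\}$. Every $Y\subseteq O$ is independent. The set $Y\cup\{g\}$ is independent when $Y$ avoids all blocks $O_j$ with $j<|Y|$.

Suppose that a run with unit weights on a non-empty set $S$ halts at step $t$. If $t\le k+1$, then $S$ has fewer than $t$ elements in $O_{t-1}\cup\dots\cup O_k$, since otherwise $G_1$ could be extended. Hence

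$$|S|\le1+p(t-2)+(t-1)\le(p+1)(t-1).$$

For $t>k+1$ the last bound holds even for $|E|$. Thus $W(K)\le p+1$.

Give $g$ weight 2 and the elements of $O_j$ weight $\min(1,p/j)$. Every $G_t$ with $t\ge1$ contains $g$, so $\mathrm{ALG}\le p+2$. On the other hand $w(O)\ge p^2\sum_{j=p}^k1/j\ge p^2\ln(k/p)$. Therefore

$$\Gamma(K)\ge\frac{p^2\ln(k/p)}{(p+1)(p+2)}\ge(1-3/p)\ln(k/p)\ge\ln(k/p)-3 .$$

(b) Let $O=O_1\cup\dots\cup O_{2k-1}$ and $E=O\cup A$, where $A$ consists of $k$ new elements. Every $Y\subseteq O$ is independent. For $\emptyset\ne X\subseteq A$, the set $X\cup Y$ is independent when $Y$ avoids all blocks $O_j$ with $j<k+|X|$.

Suppose that a run with unit weights on $S$ halts at step $t$. If $t\le k$, its output is optimal. If $k<t<2k$, any elements of $O_t\cup\dots\cup O_{2k-1}$ can be added to $G_{t-k}$, so $S$ has fewer than $t$ of them. Hence

$$|S|\le k+p(t-1)+(t-1)\le(p+2)(t-1).$$

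For $t\ge2k$ the last bound holds for $|E|$. Thus $W(M_k)\le p+2$.

Give the elements of $A$ weight $1+1/p$ and those of $O_j$ weight $\min(1,2-j/k)$. Then $w(O)=p(3k-1)/2$, and $G_i\subseteq A$ for $i\le k$. Since $G_k=A$ is maximal, $G_{2k}$ does not exist.

For $1\le i<k$ the set $G_{k+i}$, if it exists, has $x\ge i$ elements of $A$. It has at most $k$ other elements, each of weight at most $1-x/k$. So $\mathrm{ALG}\le k(1+1/p)$. Letting $p\to\infty$ gives $\Gamma(M_k)\ge(3k-1)/2k$, and Theorem 2.2(d) gives equality. ∎

We have not determined the extreme factor when $|K(t)|$ is bounded by a constant greater than 1. Nor do we know how large $\mathrm{WORST}(K)$ can be when $W(K)$ is exactly 1.

## §4. Prescribed Step Lengths

We turn to the algorithm of [2, §3].

**Notation**

Here $J=j_1,j_2,\dots$ and $K=k_1,k_2,\dots$ are infinite sequences of positive integers. Their partial sums are $a_r$ and $b_s$, with $a_0=b_0=0$. To exclude degenerate cases we consider only systems with $ur(E)\ge\max(j_1,k_1)$.

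Elements of negative weight are discarded, but those of weight zero are kept. The algorithm starts from $G=\emptyset$. At step $s$ it adds a heaviest set of $k_s$ new elements which keeps $G$ independent. It halts when there is no such set of positive weight.

The output is compared with a heaviest independent set $B$ whose size is one of $a_1,a_2,\dots$, with $B=\emptyset$ if there is none. The supremum of $w(B)/w(G)$ over all weights and runs with $w(G)>0$ is $\mathrm{WORST}(J,K)$.

A *K-basis* of $S$ is a maximal member of the family of independent subsets of $S$ with size among $b_1,b_2,\dots$. A *J-basis* is defined likewise. $W(J,K)$ is the largest ratio $|U|/|V|$ of a J-basis $U$ to a K-basis $V$ of the same set. (The convention in [2] for sets without a K-basis matters only if $j_1<k_1$, and does not affect what follows.)

Frieze proved that $\mathrm{WORST}(J,K)=W(J,K)$ provided

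(4.1) $\quad j_1\ge k_1$, and $j_r\le k_{s+1}$ for all $r,s\ge1$.

He also showed by example that equality can fail without this hypothesis.

If $j_1\ge k_1$, let $\lfloor a_i\rfloor_K$ be the largest $b_s$ not exceeding $a_i$, and put

$$\lambda_r=\max_{1\le i\le r}\ a_i/\lfloor a_i\rfloor_K .$$

Taking $S$ independent shows that $W(J,K)\ge\lambda_r\ge1$ whenever $ur(E)\ge a_r$.

**Theorem 4.1**

$\mathrm{WORST}(J,K)=W(J,K)$ holds for every system if and only if $j_1\ge k_1$ and

(4.2) $\quad a_r-k_{s+1}\le\max(a_{r-1},\ \lambda_rb_s)$ for all $r,s\ge1$.

**Proof**

(a) *Necessity.* Suppose first that $j_1<k_1$. As observed in [2], the worst case can then be infinite. Take as maximal independent sets two disjoint sets of sizes $j_1$ and $k_1$, with very large weights on the first and unit weights on the second. Since $W(J,K)$ is finite, equality fails.

Now let $j_1\ge k_1$, and suppose that $x=a_r-k_{s+1}$ exceeds both $a_{r-1}$ and $\lambda_rb_s$. Partition a set $E$ of $a_r+1$ elements into parts $A,H,Z$ with

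$$|A|=b_s,\qquad |H|=x+1-b_s,\qquad |Z|=k_{s+1}.$$

Declare a set dependent when it contains $A$ and meets $H$.

Put weight 1 on $A\cup H$ and weight 0 on $Z$. The algorithm may choose $A$ and then halt. For $e\in A$, the set $E-\{e\}$ is independent, with size $a_r$ and weight $x$. Hence $\mathrm{WORST}(J,K)\ge x/b_s$.

Let $U$ be a J-basis and $V$ a K-basis of some $S$. Write $|U|=a_i$, where $i\le r$. There are three cases.

1. $S$ is independent, or $V$ misses some $e\in A$. Then $V$ lies in a largest independent subset of $S$, namely $S$ or $S-\{e\}$. So $|V|\ge\lfloor a_i\rfloor_K$ and $|U|/|V|\le\lambda_r$.
2. $V\supseteq A$ and $i<r$. Then $|U|/|V|\le a_{r-1}/b_s$.
3. $S$ is dependent, $V\supseteq A$ and $i=r$. Then $S=E$, and $V\ne A$ because $A\cup Z$ is independent. So $|U|/|V|\le(x+k_{s+1})/(b_s+k_{s+1})$.

Each bound is less than $x/b_s$, the last because $x>b_s$. Thus $W(J,K)<\mathrm{WORST}(J,K)$.

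(b) *Sufficiency.* Write $W=W(J,K)$. With weight 1 on $S$ and $-1$ elsewhere, the algorithm may output any K-basis of $S$. So $\mathrm{WORST}(J,K)\ge W$, as in [2].

For the reverse inequality, fix $w$ and a run. We may assume that $B=\{e_1,\dots,e_m\}$ is non-empty, with $w(e_1)\ge\dots\ge w(e_m)\ge0$.

Let $u$ be least with $m\le Wb_u$. Put $c_0=k_1$, and for $1\le s<u$ let $c_s$ be the least $a_r$ exceeding $Wb_s$. Then $c_0\le\dots\le c_{u-1}\le m$. If $s\geq 1$ and $c_s=a_r$, then $a_{r-1}\le Wb_s$ and $\lambda_r\le W$. So (4.2) gives

(4.3) $\quad c_s-k_{s+1}\le Wb_s$ for $0\le s<u$,

the case $s=0$ being trivial. We also have

(4.4) for $0\le i\le s<u$, every independent $b_i$-set $A$ can be extended to size $b_{s+1}$ using elements from $e_1,\dots,e_{c_s}$.

This is clear for $s=0$. For $s\ge1$, a K-basis of $A\cup\{e_1,\dots,e_{c_s}\}$ containing $A$ has size at least $c_s/W>b_s$, and hence at least $b_{s+1}$.

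In particular $c_s\ge k_{s+1}$. Let $X_s$ consist of the last $k_{s+1}$ of $e_1,\dots,e_{c_s}$.

If step $s+1$ is performed, then (4.4) with $i=s$ shows that it gains at least $w(X_s)$. Suppose instead that the algorithm halts at size $b_i$ with $i\le s$. Then the $b_{s+1}-b_i$ elements supplied by (4.4) all have weight zero, since otherwise some $k_{i+1}$ of them could be added. There are at least $k_{s+1}$ of them, so $w(X_s)=0$. Consequently

(4.5) $\quad w(G)\ge\sum_{s<u}w(X_s)$.

For $1\le x\le m$ let $n(x)=\sum_{s<u}|X_s\cap\{e_1,\dots,e_x\}|$. We claim that $x\le Wn(x)$.

If $x\ge c_{u-1}$, then $n(x)=b_u$ and the claim holds. Otherwise let $s$ be least with $x<c_s$. The sets $X_0,\dots,X_{s-1}$ contribute $b_s$ to $n(x)$, and $X_s$ contributes $y=\max(0,x-c_s+k_{s+1})$. By (4.3), $x\le Wb_s+y\le Wn(x)$.

Multiply the claim by $w(e_x)-w(e_{x+1})$, taking $w(e_{m+1})=0$, and sum over $x$. Together with (4.5) this gives $w(B)\le W\,w(G)$. ∎

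For example, when $J=K$ we have $\lambda_r=1$. The formula then holds for all systems exactly when $k_2\ge k_3\ge k_4\ge\cdots$, with $k_1$ arbitrary. Condition (4.1) allows only $k_1\le k_2=k_3=\cdots$.

## §5. Interchange Algorithms

Let $\mathcal B$ be the family of independent sets of some fixed size. Two members $A,C$ are *neighbours* if $|A-C|\le k$. A member is *$k$-optimal* if it has no heavier neighbour. We write $\chi_A$ for the incidence vector of $A$, and $[A,B]$ for the members lying between $A\cap B$ and $A\cup B$.

Frieze [2, §4] asked for a characterisation of the systems in which $k$-optimality implies optimality. Local descriptions of the kind given below are known for matroids (Maurer [7]), and there is a related sufficient condition for Δ-matroids (Calvert, Dermenjian, Fink and Smith [1, Proposition 3.6]). Our proof uses Newman's confluence argument [8].

**Theorem 5.1**

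In $\mathcal B$, $k$-optimality implies optimality for every $w$ if and only if

(a) the graph of neighbours is connected, and

(b) whenever $A,B\in\mathcal B$ and $|A-B|\le2k$, the vector $\chi_B-\chi_A$ is a non-negative combination of the vectors $\chi_C-\chi_A$, where $C$ runs over the neighbours of $A$ in $[A,B]$.

For no $k$ can $2k$ be replaced by $2k-1$.

**Proof**

Suppose that $k$-optimality implies optimality. Taking $w=\chi_B$ shows that every member is connected to $B$. Farkas' lemma expresses $\chi_B-\chi_A$ as a non-negative combination over all neighbours of $A$. In any one coordinate the vectors $\chi_C-\chi_A$ never have opposite signs, so only members of $[A,B]$ occur.

Conversely, assume (a) and (b), and suppose that $A$ is $k$-optimal but not optimal. Add a small multiple of $\chi_A$ to $w$, and then a much smaller generic vector. All members now have different weights, and at least two of them are $k$-optimal.

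We claim that from each member, improving interchanges lead to only one $k$-optimal member. If not, take a heaviest exception. It has heavier neighbours $X,Y$ which each lead to a unique $k$-optimal member, and these two members differ.

Now $|X-Y|\le2k$, and the same bound holds for any two members of $[X,Y]$. By (b), every member of $[X,Y]$ except the heaviest has a heavier neighbour in $[X,Y]$. So $X$ and $Y$ both lead to that heaviest member, a contradiction.

By the claim, neighbours lead to the same $k$-optimal member. By (a) there is then only one such member, which is again a contradiction.

Finally, let $P,P',Q,Q'$ be disjoint $k$-sets and take $\mathcal B=\{P\cup Q,\ P\cup Q',\ P'\cup Q'\}$. This family satisfies (a), and it satisfies (b) with $2k-1$ in place of $2k$. Give the elements of $P'$ weight 2, those of $Q$ weight 1 and the rest weight 0. Then $P\cup Q$ is $k$-optimal but not optimal. ∎
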